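\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Vfix}{\mathcal{V}_{\mathrm{fixed}}}

\title{Characterizing Wreath-Equivariant Layers\\ from a Single Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Sverdlov, Springer and Dym that characterizes the linear equivariant layers for sets of unaligned symmetric elements. The original proof splits the representation into two parts, treats each by its own argument, and uses the DeepSets theorem for one of them. We instead evaluate the layer on inputs with one non-zero coordinate, and read off the Siamese and non-Siamese terms from a single identity. The proof uses only the definition of equivariance and elementary linear algebra, and does not need the group to be finite.

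We then recover the results that accompany the theorem: the number of non-Siamese layers, the extension to transitive subgroups of $S_k$, and the decomposition into irreducibles.
\end{abstract}

\section{Introduction}

Equivariant networks are commonly built by alternating linear layers with non-linear activations. The first task in designing one for a new symmetry is therefore to list the linear maps that respect it. Well-known answers include those for sets \citep{deepsets}, graphs \citep{ign} and weight spaces \citep{dws}.

In alignment and anomaly detection, the input is a set of $k$ such objects, each lying in a representation $\V$ of a group $\G$. The objects may be reordered, and each may be transformed independently of the others, so the symmetry group is the wreath product $\G\wr S_k$. The obvious equivariant layers are the \emph{Siamese} ones, which apply the same $\G$-equivariant map to every object. The main theorem of \citet[Theorem~5.2]{ssd} finds all the rest, for every real representation of a finite group. If the vectors fixed by $\G$ form a space of dimension $s$, then the Siamese layers and $s^2$ explicit further layers span all equivariant layers.

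In this paper, we prove that theorem without decomposing $\V$. An equivariant layer must send $(v,0,\ldots,0)$ to a tuple of the form $(Av,Bv,\ldots,Bv)$. Acting by one group element on the first coordinate, and by another on the rest, gives all the constraints on $A$ and $B$ at once. Our contributions are:
\begin{itemize}
\item A proof of the full characterization that invokes no auxiliary theorem (Section~\ref{sec:main}).
\item Short derivations of the other wreath product results of \citet{ssd}: the layer counts, the version for transitive subgroups of $S_k$, and the irreducible decomposition of $\V^k$ (Section~\ref{sec:main} and Appendix~\ref{app}).
\end{itemize}
That paper also rederives the previously known layers for a single set, graph or weight space. We neither use nor reprove those results.

\section{Related work}

\paragraph{Wreath Products of Permutation Actions.}
When $\G$ permutes the coordinates of $\V$ transitively, the layers were found by \citet[Theorem~7]{dss} and, for more general outer groups, by \citet{wang}. \citet[Theorem~2.3]{lim} extended the latter result to permutation actions that are not transitive. These results concern permutation actions, whereas the theorem proved here allows any representation.

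\paragraph{General Representations.}
The closest work is \citet{ssd}, which is also included in the thesis of \citet{thesis}. Its Appendix~E contains the only earlier proof of the full theorem that we know of. That proof has four stages:
\begin{enumerate}
\item Reduce to an orthonormal basis of the fixed subspace $\Vfix$.
\item Split $\V=\Vfix\oplus\V_\perp$, and exclude equivariant maps between $\Vfix^k$ and $\V_\perp^k$ in both directions by comparing their subrepresentations.
\item Show that layers on $\V_\perp^k$ are Siamese, by letting $\G$ act on one coordinate only.
\item Split $\Vfix^k$ into $s$ copies of $\RR^k$, and apply the DeepSets theorem to each pair of copies.
\end{enumerate}
We keep the idea of the third stage, that acting on a zero coordinate does not change the input. Our observation is that, applied on all of $\V$, this idea produces the non-Siamese layers too. The other three stages are then replaced by expanding one linear map in a basis.

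\paragraph{Block Descriptions of Equivariant Maps.}
The ingredients of our argument have precedents. The pattern of one diagonal and one off-diagonal block is that of \citet{deepsets} and \citet[Theorem~1]{dss}. For a direct product of groups acting on separate inputs, \citet{baltaji} describe the cross terms as ``invariant-symmetric'' layers and prove completeness by a dimension count. Our map $B$ is a layer of this kind. Recovering an equivariant map from one coordinate is the idea behind Frobenius reciprocity \citep[Chapter~7]{serre}; see \citet{cohen} and \citet{sannai} for its use in learning. Recently, \citet[Section~2.2]{maruyama} parameterized equivariant block matrices by orbits of index pairs and intertwiners of their stabilizers. The constraints \eqref{eq:constraints} below could also be obtained by specializing that framework, but the direct derivation needs none of its apparatus.

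\section{Preliminaries}

Let $\G$ be a group acting linearly on a finite-dimensional real vector space $\V$. We write $g$ both for a group element and for the linear map it defines. A linear map is \emph{equivariant} if it commutes with the action. The \emph{fixed subspace} is
\[
\Vfix=\{v\in\V \mid gv=v \text{ for all } g\in\G\}.
\]
An inner product is \emph{invariant} if $\langle gu,gv\rangle=\langle u,v\rangle$ for all $g,u,v$. For finite $\G$, averaging any inner product over the group gives an invariant one.

The group $\G^k$ acts on $\V^k$ coordinate by coordinate, and $S_k$ acts by reordering:
\begin{align*}
(g_1,\ldots,g_k)\cdot(v_1,\ldots,v_k)&=(g_1v_1,\ldots,g_kv_k),\\
\tau\cdot(v_1,\ldots,v_k)&=(v_{\tau^{-1}(1)},\ldots,v_{\tau^{-1}(k)}).
\end{align*}
Together they generate the action of $\G\wr S_k=\G^k\rtimes S_k$. A map is thus $\G\wr S_k$-equivariant exactly when it commutes with both.

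\section{Layers for sets of unaligned symmetric elements}\label{sec:main}

\paragraph{The characterization.}
For finite $\G$, the following is Theorem~5.2 of \citet{ssd}, written one output coordinate at a time.

\begin{theorem}\label{thm:main}
Let $\V$ be a real representation of a group $\G$ with an invariant inner product $\langle\cdot,\cdot\rangle$, and let $e_1,\ldots,e_s$ be any basis of $\Vfix$. A linear map $L:\V^k\to\V^k$ is $\G\wr S_k$-equivariant if and only if
\begin{equation}\label{eq:form}
L(v_1,\ldots,v_k)_p=\hat Lv_p+\sum_{i,j=1}^s a_{ij}\sum_{\ell=1}^k\langle v_\ell,e_i\rangle e_j,
\qquad p=1,\ldots,k,
\end{equation}
for some $\G$-equivariant linear map $\hat L:\V\to\V$ and real numbers $a_{ij}$.
\end{theorem}

\begin{proof}
Let $L$ be equivariant, with $k\ge2$ (for $k=1$, take $\hat L=L$ and $a_{ij}=0$). Permuting the last $k-1$ coordinates fixes $(v,0,\ldots,0)$, and hence fixes its image. So there are linear maps $A,B:\V\to\V$ with
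\begin{equation}\label{eq:single}
L(v,0,\ldots,0)=(Av,Bv,\ldots,Bv).
\end{equation}
Acting by $(g,h,\ldots,h)\in\G^k$ gives
\[
(Agv,Bgv,\ldots,Bgv)=L(gv,0,\ldots,0)=(gAv,hBv,\ldots,hBv).
\]
As $g$ and $h$ are arbitrary,
\begin{equation}\label{eq:constraints}
Ag=gA\quad\text{and}\quad Bg=B=gB\qquad\text{for all }g\in\G.
\end{equation}
In particular, $\hat L=A-B$ is equivariant. Swapping coordinates $1$ and $\ell$ in \eqref{eq:single}, with $v=v_\ell$, and summing over $\ell$ gives
\begin{equation}\label{eq:free}
L(v_1,\ldots,v_k)_p=Av_p+\sum_{\ell\ne p}Bv_\ell=\hat Lv_p+\sum_{\ell=1}^kBv_\ell .
\end{equation}
Since $gB=B$, the values of $B$ lie in $\Vfix$, so $Bv=\sum_j\langle v,u_j\rangle e_j$ for some $u_j\in\V$. Since $B=Bg^{-1}$, we have $\langle v,u_j\rangle=\langle g^{-1}v,u_j\rangle=\langle v,gu_j\rangle$ for all $v$ and $g$. Thus each $u_j$ is fixed, say $u_j=\sum_ia_{ij}e_i$, and \eqref{eq:free} becomes \eqref{eq:form}.

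Conversely, the first term of \eqref{eq:form} is a Siamese layer, which commutes with $\G^k$ and $S_k$. The second term puts the same fixed vector in every coordinate, so acting on its output changes nothing. Acting on its input changes nothing either, because the sum over $\ell$ ignores the order and $\langle gv,e_i\rangle=\langle gv,ge_i\rangle=\langle v,e_i\rangle$. So it is equivariant as well.
\end{proof}

\paragraph{Counting layers.}
For $k\ge2$, the parameters in \eqref{eq:form} are unique. Indeed, the second coordinate of $L(v,0,\ldots,0)$ is $\sum_j\langle v,\sum_ia_{ij}e_i\rangle e_j$. As $v$ varies, this determines each vector $\sum_ia_{ij}e_i$, and hence each $a_{ij}$. The first coordinate then determines $\hat L$. So the dimension of the space of equivariant layers exceeds that of the Siamese layers by exactly $s^2$.

\paragraph{Examples.}
If $\G$ permutes the entries of the vectors in $\V$, a vector is fixed exactly when it is constant on each orbit of entries. Then $s$ is the number of orbits, and we may take the $e_i$ to be their indicator vectors. This gives the three counts in \citet{ssd}.
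\begin{enumerate}
\item \textbf{Sets.} For $S_n$ acting on $\RR^n$ there is one orbit, and so one non-Siamese layer.
\item \textbf{Graphs.} For $S_n$ acting on $\RR^{n\times n}$ with $n\ge2$, the orbits are the diagonal and its complement. There are four non-Siamese layers.
\item \textbf{Weight spaces.} Consider an MLP with widths $d_0,\ldots,d_M$, where $M\ge2$ and $\G$ permutes the neurons within each hidden layer. The orbits are the $d_0$ columns of the first weight matrix, the $d_M$ rows of the last, the $M-2$ other weight matrices, the $M-1$ hidden bias vectors, and the $d_M$ entries of the output bias. There are $(d_0+2d_M+2M-3)^2$ non-Siamese layers.
\end{enumerate}

\paragraph{Beyond invariant inner products.}
The inner product plays no role up to and including \eqref{eq:free}. So for any representation of any group, the equivariant layers are exactly the maps \eqref{eq:free} with $\hat L$ equivariant and $Bg=B=gB$ for all $g$.

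This covers cases where the splitting in the original proof does not exist. For example, let translations $t\in\RR^d$ act on homogeneous coordinates by $t\cdot(x,c)=(x+ct,c)$. The fixed subspace $\RR^d\times\{0\}$ has no invariant complement, since non-zero translations move $(x,1)$ off the line it spans. The constraints say that $B$ vanishes on the fixed subspace and takes values in it. Hence $B(x,c)=(cw,0)$ for some $w\in\RR^d$, and for $k\ge2$ there are $d$ non-Siamese layers.

\paragraph{Conclusion.}
A wreath-equivariant layer is determined by what one object contributes to its own output and to the output of any other object. The first contribution can be any equivariant map. The second must be invariant and take fixed values, because the two objects are transformed independently. The appendix applies the same reasoning to transitive subgroups of $S_k$, and shows that the irreducible decomposition of $\V^k$ follows from Theorem~\ref{thm:main}.

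\begin{thebibliography}{99}

\bibitem[Baltaji et~al.(2023)]{baltaji}
R.~Baltaji, S.~Basu and L.~R. Varshney.
Efficient model-agnostic multi-group equivariant networks.
arXiv:2310.09675, 2023.

\bibitem[Cohen et~al.(2019)]{cohen}
T.~S. Cohen, M.~Geiger and M.~Weiler.
A general theory of equivariant CNNs on homogeneous spaces.
In \emph{NeurIPS}, 2019.

\bibitem[Lim et~al.(2022)]{lim}
S.~Lim, E.-G. Oh and H.~Yang.
Learning symmetric rules with SATNet.
arXiv:2206.13998, 2022.

\bibitem[Maron et~al.(2019)]{ign}
H.~Maron, H.~Ben-Hamu, N.~Shamir and Y.~Lipman.
Invariant and equivariant graph networks.
In \emph{ICLR}, 2019. arXiv:1812.09902.

\bibitem[Maron et~al.(2020)]{dss}
H.~Maron, O.~Litany, G.~Chechik and E.~Fetaya.
On learning sets of symmetric elements.
In \emph{ICML}, 2020. arXiv:2002.08599.

\bibitem[Maruyama(2026)]{maruyama}
Y.~Maruyama.
Foundations of equivariant deep learning: Unifying graph and sheaf neural networks.
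In \emph{ICML}, 2026. arXiv:2607.03798.

\bibitem[Navon et~al.(2023)]{dws}
A.~Navon, A.~Shamsian, I.~Achituve, E.~Fetaya, G.~Chechik and H.~Maron.
Equivariant architectures for learning in deep weight spaces.
In \emph{ICML}, 2023. arXiv:2301.12780.

\bibitem[Sannai et~al.(2024)]{sannai}
A.~Sannai, Y.~Takai and M.~Cordonnier.
Decomposition of equivariant maps via invariant maps: Application to universal approximation under symmetry.
arXiv:2409.16922, 2024.

\bibitem[Serre(1977)]{serre}
J.-P. Serre.
\emph{Linear Representations of Finite Groups}.
Springer, 1977.

\bibitem[Sverdlov(2026)]{thesis}
Y.~Sverdlov.
\emph{Improving Fine-Grained Expressivity of Graph Neural Networks}.
PhD thesis, Technion, 2026. arXiv:2611.20020.

\bibitem[Sverdlov et~al.(2025)]{ssd}
Y.~Sverdlov, I.~Springer and N.~Dym.
Revisiting multi-permutation equivariance through the lens of irreducible representations.
In \emph{ICLR}, 2025. arXiv:2410.06665.

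\bibitem[Wang et~al.(2020)]{wang}
R.~Wang, M.~Albooyeh and S.~Ravanbakhsh.
Equivariant maps for hierarchical structures.
In \emph{NeurIPS}, 2020. arXiv:2006.03627.

\bibitem[Zaheer et~al.(2017)]{deepsets}
M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov and A.~Smola.
Deep sets.
In \emph{NeurIPS}, 2017.

\end{thebibliography}

\appendix
\section{Proofs of the accompanying results}\label{app}

Neither result in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Transitive subgroups of $S_k$}

The following extension appears in Appendix~E.1 of \citet{ssd}. For a real $k\times k$ matrix $T$ and a linear map $E:\V\to\V$, let $T\otimes E$ be the map on $\V^k$ whose $(p,q)$ block is $T_{pq}E$.

\begin{theorem}
In the setting of Theorem~\ref{thm:main}, put $E_{ij}v=\langle v,e_i\rangle e_j$. Let $H\le S_k$ be transitive, and let $T_1,\ldots,T_m$ be a basis of the $H$-equivariant linear maps on $\RR^k$, with $T_m=I$. A linear map $L:\V^k\to\V^k$ is equivariant to $\G\wr H=\G^k\rtimes H$ if and only if
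\[
L=I\otimes\hat L+\sum_{r=1}^{m-1}\sum_{i,j=1}^s a_{ijr}\,T_r\otimes E_{ij}
\]
for some $\G$-equivariant linear map $\hat L$ and real numbers $a_{ijr}$.
\end{theorem}

\begin{proof}
Write $L(v_1,\ldots,v_k)_p=\sum_qL_{pq}v_q$. Equivariance means that
\begin{equation}\label{eq:blocks}
g_pL_{pq}=L_{pq}g_q\qquad\text{and}\qquad L_{\tau(p)\tau(q)}=L_{pq}
\end{equation}
for all $p,q$, all $(g_1,\ldots,g_k)\in\G^k$ and all $\tau\in H$. The maps $I\otimes\hat L$ and $T_r\otimes E_{ij}$ satisfy these conditions.

Conversely, assume \eqref{eq:blocks}. By transitivity, the diagonal blocks all equal one equivariant map $A$. For $p\ne q$ the elements $g_p,g_q$ are independent, so $L_{pq}g=L_{pq}=gL_{pq}$ for all $g$. We saw in Section~\ref{sec:main} that such a map is a unique linear combination of the $E_{ij}$. Hence
\[
L-I\otimes A=\sum_{i,j}C^{ij}\otimes E_{ij}
\]
for unique $k\times k$ matrices $C^{ij}$. By uniqueness and the second condition in \eqref{eq:blocks}, each $C^{ij}$ is $H$-equivariant. Write $C^{ij}=\sum_{r=1}^ma_{ijr}T_r$ and take $\hat L=A+\sum_{i,j}a_{ijm}E_{ij}$.
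\end{proof}

\subsection{Decomposition into irreducibles}

A non-zero representation is \emph{irreducible} if its only invariant subspaces are zero and itself. The next statement is Theorem~5.1 of \citet{ssd}.

\begin{corollary}
Let $\G$ be finite, let $k\ge2$, and write $\V$ as a direct sum of irreducible representations. Then $\V^k$ is the direct sum of the following irreducible representations of $\G\wr S_k$: the space $\U^k$ for each non-trivial summand $\U$, and the constant tuples and the zero-sum tuples in $\U^k$ for each trivial summand $\U$.
\end{corollary}

\begin{proof}
These spaces are invariant and their direct sum is $\V^k$, so only irreducibility needs proof. Let $\U$ be a summand, and let $\W\subseteq\U^k$ be a non-zero invariant subspace. Summing an invariant inner product on $\U$ over the coordinates gives one on $\U^k$. The orthogonal projection $P$ onto $\W$ is then equivariant, and so has the form \eqref{eq:form}.

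If $\U$ is non-trivial, its fixed subspace is zero, so $P$ is Siamese and $\W=(\operatorname{im}\hat L)^k$. The subspace $\operatorname{im}\hat L$ is non-zero and invariant, so it equals $\U$, and $\W=\U^k$.

If $\U$ is trivial, it is one-dimensional, and so is the space of constant tuples. On the space $Z$ of zero-sum tuples the second term of \eqref{eq:form} vanishes, so $P$ acts there as a scalar. If $\W\subseteq Z$, this scalar is $1$, and therefore $\W=Z$.
\end{proof}

\end{document}
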